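\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\lm}{lm}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Prob}{\mathbb P}
\newcommand{\oa}{\overline\alpha}
\newcommand{\ua}{\underline\alpha}

\begin{document}
\title{On the Asymptotic Linearity of Optimal Thresholds in\\ Lightly Coupled Yield Management Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the exactly optimal policy for continuous-time yield management on a network with stationary Poisson arrivals, where each order takes at most one unit of each resource. We assume that each resource has a marginal customer type and a more profitable type that use it alone, that no other type is tied at the marginal prices, and that the demand linking the resources satisfies an explicit upper bound. On an explicit cone of inventory levels, we show that the optimal policy separates by resource as the horizon grows. The time at which a resource opens to its marginal customers is, up to a vanishing error, an affine function of that resource's own inventory. The threshold's slope is the logarithmic mean of two arrival rates. For one resource and any number of classes with distinct prices, the assumptions hold automatically. This proves a conjecture of Hodge (2008) and its strengthening by Banerjee, Erera and Toriello (2024).

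\section{Background}

A retailer holds stock of several items, possibly at several stores, and sells it over a finite horizon without replenishment or salvage. Most customers want one unit from one stock. Others order a basket of items, or can be served from more than one location. Each arriving order must be assigned to inventory or rejected at once, and the objective is to maximize expected revenue. Throughout, $t$ is the time remaining.

With one stock and two customer classes, of rates $\lambda_1,\lambda_2$ and prices $p_1>p_2$, the optimal policy serves the second class when inventory exceeds a step function $\theta(t)$ (Liang 1999; Feng and Xiao 2001). Hodge (2008) conjectured that the step widths of $\theta$ converge. Banerjee et al.\ (2024) showed that a range of linear thresholds have uniformly bounded regret. On numerical evidence, they also conjectured that the limiting step width does not depend on the prices.

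In this work, we prove both conjectures, with limiting width $\lambda_2^{-1}\log(1+\lambda_2/\lambda_1)$, as a special case of a theorem about networks. In a network, the optimal decision at one resource depends on every inventory level. We show that this dependence disappears far from the end of the horizon, provided that the linking demand is light and the inventories lie in explicit windows. The optimal policy is then described, up to a vanishing error in its switching times, by one line per resource. The slopes have a closed form, and the remaining effect of the network is one intercept per resource. Our bound on the linking demand involves neither the number of resources nor the network's topology.

\subsection{Related Work}

Asymptotic results in network revenue management mostly concern the revenue of heuristics. Talluri and van Ryzin (1998) show that bid prices are asymptotically optimal, though not exactly optimal. Jasin and Kumar (2012), Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain bounded regret in various settings. Zhang (2026) uses a comparison principle for the Bellman equation to bound regret from below. Such results do not locate the optimal thresholds, since a whole interval of slopes gives bounded regret. Structural results such as those of Morton (2006) give monotonicity properties for special networks. We know of no earlier asymptotic formula for the optimal switching times of a coupled network.

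The logarithmic mean is the point at which two Poisson large deviation rates agree, as in Chernoff (1952). It is thus the slope suggested by comparing the probabilities of the two possible hindsight errors, which is the idea of Vera and Banerjee's Bayes selector. Br\'emaud (1976) studies a related problem of steering a point process to a target count.

For one resource, marginal values solve a discrete Burgers-type equation (see Henkin et al.\ 2005). Our method comes from the study of Fisher--KPP fronts (Bramson 1983; Brunet and Derrida 2015). In particular, we borrow from Nolen et al.\ (2017) the idea of matching a killed linear solution to a traveling wave at an intermediate distance. Here there is a killed solution on each side of the front, and both are driven by the unknown optimal decisions at the other resources.

\subsection{Definitions and Notation}

There are $m$ resources, with inventory $x\in\mathbb N_0^m$, and finitely many customer types. Type $\ell$ arrives by an independent Poisson process of rate $\lambda_\ell>0$ and has a menu of \emph{options} $(S,q)$ with distinct sets $S\subseteq\{1,\dots,m\}$. The retailer selects one, earns $q\ge0$, and uses one unit of each resource in $S$. Every menu contains the rejection $(\emptyset,0)$. Writing $e_S$ for the indicator vector of $S$, the optimal revenue satisfies $V(x,0)=0$ and
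\[
\partial_tV=\sum_\ell\lambda_\ell G_\ell,\qquad G_\ell(x,t)=\max_{(S,q):\,e_S\le x}\{q+V(x-e_S,t)-V(x,t)\}.
\]

A type is \emph{dedicated} to $i$ if its only option besides rejection has $S=\{i\}$. For each $i$, designate one dedicated type as \emph{marginal}, with rate $\mu_i$ and price $p_i>0$. It is optimal to accept this type exactly when
\[
v_i(x,t)=V(x,t)-V(x-e_i,t)-p_i\le0.
\]
Let $\Lambda_i$ be the total rate of the types dedicated to $i$ that pay more than $p_i$. The \emph{reduced revenue} of an option is $q-\sum_{i\in S}p_i$.

\medskip\noindent\textbf{(A1)} Each $\Lambda_i$ is positive. Each non-marginal type has a unique option of greatest reduced revenue, called its \emph{nominal} option.\medskip

Among the types not dedicated to any resource, let $\eta_i$ be the total rate of those having an option with $i\in S$ and $q\ge p_i$. Let $\nu_i\le\eta_i$ be the total rate of those whose nominal option uses $i$. With $\lm(a,b)=(b-a)/\log(b/a)$, put
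\[
a_i=\Lambda_i+\nu_i,\qquad b_i=a_i+\mu_i,\qquad \beta_i=\lm(a_i,b_i).
\]
Then $\beta_i$ lies between $\beta_i^0=\lm(\Lambda_i,\Lambda_i+\mu_i)$ and $\beta_i^1=\lm(\Lambda_i+\eta_i,\Lambda_i+\eta_i+\mu_i)$. Set $R_i=\beta_i^0/\Lambda_i$, $R=\max_iR_i$, $\chi=\max_i\eta_i(R_i-1)$ and $r_i=\Lambda_i+R\eta_i$. The \emph{window} of resource $i$ is
\[
I_i=\Big(r_i+\sqrt{\chi r_i/2}+\chi/3,\ \ \Lambda_i+\mu_i-\sqrt{\chi(\Lambda_i+\mu_i)/2}\Big).
\]

\noindent\textbf{(A2)} $[\beta_i^0,\beta_i^1]\subset I_i$ for every $i$.\medskip

As $\max_i\eta_i\to0$, the windows fill the intervals $(\Lambda_i,\Lambda_i+\mu_i)$, so (A2) holds when the linking demand is light. Section 3 gives examples. Different designations of the marginal types cover different ranges of inventory.

We write $v^\pm=\max\{\pm v,0\}$. The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on the state and may change between lines.

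\section{Optimal Threshold Policies}

Our main result describes every optimal decision in the windows.

\begin{theorem}\label{main}
Under (A1) and (A2), there are constants $c_1,\dots,c_m$ with the following property. For every compact $\B\subset\prod_iI_i$, there are $T<\infty$ and functions
\[
\tau_j(x)=x_j/\beta_j+c_j+o(1)\qquad(|x|\to\infty)
\]
such that, whenever $t\ge T$ and $x/t\in\B$:
\begin{enumerate}
\item[(i)] the nominal option is the unique optimal option of each non-marginal type;
\item[(ii)] $v_j(x,t)$ has the sign of $t-\tau_j(x)$, so it is optimal to accept the marginal type of resource $j$ if and only if $t\le\tau_j(x)$.
\end{enumerate}
\end{theorem}

For one resource with dedicated types, the marginal value of inventory is non-increasing in the inventory and non-decreasing in $t$ (Liang 1999; Feng and Xiao 2001). Taking class $k$ as marginal, with $\eta_1=0$, gives the two conjectures for any number of classes.

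\begin{corollary}\label{single}
Consider one resource and $K$ classes with rates $\lambda_k>0$ and prices $p_1>\dots>p_K>0$. For $k\ge2$, let $\tau_{k,n}$ be the largest $t$ at which it is optimal to accept class $k$ with $n$ units left. Then
\[
\tau_{k,n}=\frac{n}{\lambda_k}\log\frac{\lambda_1+\dots+\lambda_k}{\lambda_1+\dots+\lambda_{k-1}}+c_k+o(1)
\]
for a constant $c_k$. In particular, the step widths $\tau_{k,n+1}-\tau_{k,n}$ converge to a positive limit that does not depend on the prices.
\end{corollary}

Theorem \ref{main} follows from Propositions \ref{outer}, \ref{inner} and \ref{equal}. The first bounds the size of $v_j$ on each side of the line $x_j=\beta_jt$. The second converts these sizes into the location of the threshold. The third shows that the sizes converge and forget the other inventories.

\subsection{Preliminaries}

Fix $\delta\in(0,\min_ip_i)$ so small that each nominal option leads its menu by at least $4\delta$ in reduced revenue, and no revenue lies in any $[p_i-\delta,p_i)$. Fix $P\ge1$ exceeding all revenues by $2\delta$. A retailer with one unit fewer can imitate the other and lose at most one order, so $-p_i\le v_i\le P-p_i$. We set $v_i=P-p_i$ when $x_i=0$.

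For $x_i\ge1$ we have $\partial_tv_i=\sum_\ell\lambda_\ell\Delta_\ell$, where $\Delta_\ell=G_\ell(x)-G_\ell(x-e_i)$. Let $S$ be optimal for type $\ell$ at $x$, and $S'$ at $x-e_i$. Using each option at the other state gives
\begin{equation}\label{two}
v_i(x-e_{S'})-v_i(x)\le\Delta_\ell\le v_i(x-e_S)-v_i(x).
\end{equation}
If $S$ is infeasible at $x-e_i$, the upper bound follows from $G_\ell(x)\le P-p_i-v_i(x)$. For the marginal type of $i$, exactly $\Delta_\ell=v_i^-(x)-v_i^-(x-e_i)$. Thus each $v_i$ obeys a comparison principle of its own, with no concavity of $V$ required. Write $F_r(v)=rv-\mu_iv^-$.

\begin{lemma}\label{compare}
Let $g_n(t)$, $n\ge0$, be continuously differentiable in $t$ and non-increasing in $n$.
\begin{enumerate}
\item[(a)] If $g\ge-\delta$, $g_0\ge P$, and $g_n'\ge F_{\Lambda_i+\eta_i}(g_{n-1})-F_{\Lambda_i+\eta_i}(g_n)$ for $n\ge1$, then $v_i\le g_{x_i}$.
\item[(b)] If $g\le2\delta$, and $g_n(0)\le-p_i$ and $g_n'\le F_{\Lambda_i}(g_{n-1})-F_{\Lambda_i}(g_n)$ for $n\ge1$, then $v_i\ge g_{x_i}$.
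\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold when $x_i=0$ or $t=0$. Induct on $|x|_1$, and let $n=x_i$.

For (a), consider a time at which $v_i(x)>g_n$. A non-marginal type can then optimally use $i$ only for revenue at least $p_i$. Such types have total rate at most $\Lambda_i+\eta_i$, and \eqref{two} gives $\Delta_\ell\le g_{n-1}-g_n$ for each. The marginal type of $i$ has $\Delta_\ell\le g_n^--g_{n-1}^-$, and all others have $\Delta_\ell\le0$. Hence $\partial_tv_i\le g_n'$, so $v_i-g_n$ never becomes positive.

For (b), suppose $v_i(x)<g_n$. The dedicated types above the marginal one have $\Delta_\ell\ge g_{n-1}-g_n$, because $g\le2\delta$. The marginal type has $\Delta_\ell\ge g_n^--g_{n-1}^-$, and all others have $\Delta_\ell\ge0$. Hence $\partial_tv_i\ge g_n'$.
\end{proof}

Exponential choices of $g$ give, for all $\theta\ge0$,
\begin{equation}\label{chernoff}
-Pe^{\theta x_i-(\Lambda_i+\mu_i)(1-e^{-\theta})t}\le v_i(x,t)\le Pe^{-\theta x_i+(\Lambda_i+\eta_i)(e^\theta-1)t}.
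\end{equation}
So $v_i\to0$ uniformly for $x_i/t$ in compact subsets of $(\Lambda_i+\eta_i,\Lambda_i+\mu_i)$. Writing $V(x)-V(x-e_S)$ as a telescoping sum proves Theorem \ref{main}(i). We also have
\begin{equation}\label{far}
v_i\ge\delta\ \text{ if }t\ge C(x_i+1),\qquad v_i\le-\delta\ \text{ if }x_i\ge C(t+1).
\end{equation}
The first bound uses $g_n=2\delta-Pe^{n-\Lambda_i(1-1/e)t}$. The second holds because the last unit is worthless unless $x_i$ customers arrive.

\begin{lemma}\label{coarse}
Suppose Theorem \ref{main} holds for one resource and two dedicated types. Then in any network satisfying (A1), $v_i>0$ if $x_i\le\beta_i^0t-C$, and $v_i<0$ if $x_i\ge\beta_i^1t+C$.
\end{lemma}

\begin{proof}
In Lemma \ref{compare}, take $g$ to be the function $v$ of a two-class problem. Use rates $(\Lambda_i+\eta_i,\mu_i)$ and prices $(P+\delta,\delta)$ in (a). Use rates $(\Lambda_i,\mu_i)$ and prices $(p_i+\delta,p_i)$ in (b).
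\end{proof}

The remaining argument should be read first for that two-class case and then in general. In the two-class case there are no other resources, and monotonicity in $t$ replaces the one remaining use of Lemma \ref{coarse}, in Lemma \ref{log}.

\subsection{Inventory Position as a Centered Walk}

Enlarge $\B$ to a product of compact intervals whose interiors contain the $[\beta_i^0,\beta_i^1]$. Fix a resource $j$ and rescale time so that $\beta_j=1$. Write $x=(n,z)$, where $n=x_j$ is the \emph{level} and $z$ lists the other inventories. The notation $z/t\in\B$ refers to those coordinates. Put $v=v_j$, $a=a_j$, $b=b_j$, $F=F_a$ and $y=t-n$. Then $a<1<b$, and the choice of slope says exactly that
\[
\gamma:=b-a=\log(b/a),\qquad \rho:=ae^{1-a}=be^{1-b}<1.
\]
Let $\lambda_+=a$ and $\lambda_-=b$, and define the weights
\[
w_\pm(n,t)=e^{(1-\lambda_\pm)t}\lambda_\pm^n=\rho^ne^{(1-\lambda_\pm)y},\qquad\text{so that}\quad w_+/w_-=e^{\gamma y}.
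\]
We have $1-1/b\le1/a-1\le R_j-1$, since the logarithmic mean exceeds the harmonic mean and $1/a=\lm(1,b/a)$. Hence \eqref{chernoff} gives the first of the following facts. The other two are verified in Appendix A.1.
\begin{equation}\label{crude}
v^\pm\le Pe^{\chi t}w_\pm,\qquad \Lambda_j+\eta_j<\lm(a,1),\qquad \lm(1,b)<\Lambda_j+\mu_j.
\end{equation}

A \emph{$\sigma$-process of sign $\pm$} is the following inventory process. Non-marginal types receive their nominal options. The marginal type of $j$ is rejected for sign $+$ and accepted for sign $-$. The other marginal types are treated as the optimal policy treats them, either at $x$ or at $x-e_j$. Empty coordinates of $z$ stay at zero. Finally, the rate of every move that uses $j$ is multiplied by $\sigma/\lambda_\pm$. We require $\sigma\in[a/b,b/a]$ and $\sigma/\lambda_\pm\le R$.

In such a process the level falls as a Poisson process of rate $\sigma$, whatever $z$ does. Let $\T$ be its generator and $\mathcal A$ the generator before the rates are multiplied. If $w$ is a positive multiple of $e^{(\sigma-\lambda_\pm)t}(\lambda_\pm/\sigma)^n$, which we call a \emph{$\sigma$-weight}, then
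\begin{equation}\label{tilt}
(\partial_t-\mathcal A)(wf)=w\,(\partial_t-\T)f.
\end{equation}
Differential inequalities below hold for almost every $t$, which suffices for Dynkin's formula. The next lemma supplies a penalty for unusual values of $z$.

\begin{lemma}\label{penalty}
There are $\varepsilon,\kappa_0,T_0>0$ and a function $\Phi(z,t)>0$, smooth in $t$, as follows. Let $\G$ be the set where $t>T_0$ and $r_i+\varepsilon\le z_i/t\le\Lambda_i+\mu_i-\varepsilon$ for all $i\ne j$; these ranges contain the sides of $\B$. For $t\ge0$, we have $\Phi\ge Pe^{(\chi+\kappa_0)t}$ off $\G$, and $\Phi\le Ce^{-\kappa t}$ if $z/t\in\B$. On $\G$, we have $|v_i|\le\delta/m$ for $i\ne j$, and every $\sigma$-process satisfies
\[
(\partial_t-\T)\Phi\ge\max\{\kappa\Phi-Ce^{-\kappa t},\,-C\Phi\}.
\]
\end{lemma}

\begin{proof}See Appendix A.1.\end{proof}

We bound $v$ from the two directions using
\[
W_\pm=(v^\pm/w_\pm-2\Phi)^+,\qquad U=\min\{\Gamma,\ \delta/w,\ \pm v/w+C_1\Phi\}.
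\]
Here $w$ is a $\sigma$-weight of sign $\pm$, $\Gamma>0$, and $C_1\ge3$ is a large constant. For $t<0$ we set $v=-p_j$ and $W_\pm=0$.

\begin{lemma}\label{linear}
\begin{enumerate}
\item[(a)] $W_\pm$ is bounded, and it vanishes off $\G$ and wherever $\Phi\ge C$. For $n\ge1$ and a suitable $1$-process of sign $\pm$,
\[
(\partial_t-\T)W_\pm\le Ce^{-\kappa(n+|y|)},\qquad W_\pm\le Cn^{-1/2}e^{-\kappa|y|/\sqrt n}.
\]
\item[(b)] $U\ge-W_\mp$ wherever $w\ge w_\mp$. Suppose $n\ge1$ and either $\pm v\ge\delta$, or both $w\ge w_\mp$ and $e^{\kappa_0t}\ge\Gamma$. Then, for a suitable $\sigma$-process of sign $\pm$,
\[
(\partial_t-\T)U\ge-C\big(W_\mp(x)+W_\mp(x-e_j)+e^{-\kappa t}\mathbf 1\{\pm v<\delta\}\big).
\]
The constants do not depend on $\sigma$, $w$ or $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\G$, the gain from an option is its reduced revenue minus $v\mathbf 1\{j\in S\}$, up to an error of $\delta$. Thus a non-marginal type with nominal set $S$ has
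\begin{align*}
\Delta_\ell&\le v(x-e_S)-v(x)&&\text{if }|v(x)|\le\delta,\\
\Delta_\ell&\ge\min\{v(x-e_S),\delta\}-v(x)&&\text{if }v(x-e_j)\ge-\delta.
\end{align*}
In the first case $S$ is optimal at $x$, and \eqref{two} applies. In the second, either $S$ is optimal at $x-e_j$, or $j\in S$ and the optimal option there avoids $j$. In that event the lead of $4\delta$ gives $\Delta_\ell\ge2\delta-v(x)$. Adding the terms for the marginal types, we obtain on $\G$
\begin{align}
(\partial_t-\mathcal A)v^\pm&\le C\,\mathbf 1\{v^\pm(x)>\delta\text{ or }v^\pm(x-e_j)>\delta\},\label{sub}\\
(\partial_t-\mathcal A)\min\{\pm v,\delta\}&\ge-C\big(v^\mp(x)+v^\mp(x-e_j)\big).\label{super}
\end{align}
Here $\mathcal A$ uses the decisions at $x$ when $\Delta_\ell$ is bounded above, and those at $x-e_j$ when it is bounded below. Inequality \eqref{sub} is automatic where $v^\pm=0$, and \eqref{super} where $\pm v\ge\delta$. Elsewhere, if the required condition on $v$ fails, the right side covers the bounded left side.

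(a) By \eqref{crude}, $W_\pm=0$ off $\G$. We need the differential inequality only where $W_\pm>0$, and there we combine \eqref{tilt}, \eqref{sub} and Lemma \ref{penalty}. Where the indicator in \eqref{sub} is one, \eqref{chernoff} and the last two facts in \eqref{crude} give $1/w_\pm\le Ce^{-\kappa(n+t)}$. The penalty contributes at most $C\min\{e^{-\kappa t},\Phi\}$. This is also at most $Ce^{-\kappa(n+t)}$: if $n\ge C(t+1)$, then $W_+=0$ by \eqref{far}, while $W_->0$ forces $\Phi\le P/w_-$.

At level $0$, $W_\pm\le Pe^{-\kappa|y|}$, which we treat from now on as a further source term at level $1$. The occupation density of a displacement $u$ in $y$ after $k$ jumps is a gamma density, at most $C(k+1)^{-1/2}e^{-\kappa|u|/\sqrt{k+1}}$. Dynkin's formula gives the stated bound on $W_\pm$. The same argument with $\Phi$ in place of $2\Phi$ gives $v^\pm/w_\pm\le\Phi+C$, so $W_\pm=0$ when $\Phi\ge C$.

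(b) If $w\ge w_\mp$, the third entry of $U$ is at least $(C_1-2)\Phi-W_\mp$. This proves the first claim. The first two entries solve $(\partial_t-\T)f=0$, so we need only consider points where the third is strictly smallest. Such points have $\pm v<\delta$. They lie in $\G$, since otherwise the third entry is at least $\Phi\ge\Gamma$. Apply \eqref{tilt} and \eqref{super}. The loss is at most $C(\Phi+W_\mp(x)+W_\mp(x-e_j))$, and the term $C_1\kappa\Phi$ from Lemma \ref{penalty} absorbs $C\Phi$.
\end{proof}

\subsection{Away from the $\beta$-Line}

In a $1$-process, $y$ falls at unit speed and jumps up by one at unit rate. Start this walk at distance $d$ to the right ($+$) or left ($-$) of a fixed point, and kill it when it reaches or passes that point. Let $Q_k^\pm(d,u)\,\mathrm du$ be the expected time spent at distance in $\mathrm du$ after exactly $k$ jumps.

\begin{lemma}\label{kernel}
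There is a function $h$ with $2u\le h(u)\le2u+2$ such that, for $k\ge1$ and $d,u>0$,
\[
Q_k^+(d,u)=Q_k^-(u,d)=\frac{d\,h(u)}{\sqrt{2\pi}\,k^{3/2}}+O\Big(\frac{(1+d+u)^4}{k^{5/2}}\Big),\qquad \sum_{k\ge0}Q_k^\pm(d,u)\le2u+2.
\]
Moreover, for either sign, a unit-rate Poisson process $N$ satisfies $N(k)=k$ and $\pm(s-N(s))<1$ on $[0,k]$ with probability at least $\kappa k^{-3/2}$.
\end{lemma}

\begin{proof}See Appendix A.2.\end{proof}

We first locate the threshold within a logarithmic distance of the line.

\begin{lemma}\label{log}
Let $L_n=C\log(n+2)$ with $C$ large. If $\pm y\ge L_n$, then $W_\mp=0$, and $\pm v>0$ when also $\Phi\le n$. If $|y|\le L_n$, then $W_++W_-\le CL_n^4(n+1)^{-3/2}$.
\end{lemma}

\begin{proof}
Bounded $n$ is covered by \eqref{far}. For large $n$, Lemma \ref{coarse} gives the sign when $n/t\notin[a,b]$. In the two-class case, it follows there from the other times by monotonicity. So let $n/t\in[a,b]$.

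Put $t_*=C\log n$. Take $n_*=1$ for sign $+$, and $n_*=\lceil C(t_*+1)\rceil$ for sign $-$. By \eqref{far}, $\pm v\ge\delta$ at $(n_*,t_*)$ for every $z$. Also $w_\mp(n_*,t_*)\le Ce^{-\kappa t_*}$. Let $\sigma=(n-n_*)/(t-t_*)$. This value is admissible for large $n$, and $\pm(1-\sigma)\ge0$ if the constant in $L_n$ is large.

Let $w$ be the $\sigma$-weight equal to $e^{2\gamma}w_\mp$ at $(n_*,t_*)$. At a point $(n',t')$, with $\phi=n'-n_*-\sigma(t'-t_*)$,
\[
\log(w/w_\mp)=2\gamma+\big[\sigma-1-\sigma\log\sigma\pm\gamma(1-\sigma)\big](t'-t_*)-(\log\sigma\pm\gamma)\phi.
\]
The bracket vanishes at $\sigma=1$ and has derivative $-\log\sigma\mp\gamma$. It is therefore non-negative, because $|\log\sigma|\le\gamma$. Thus $w\ge w_\mp$ whenever $t'\ge t_*$ and $\pm\phi\le2$.

Take $\Gamma=n^4$. If the constant in $t_*$ is large, then $e^{\kappa_0t_*}\ge\Gamma$ and $U=\Gamma$ at $(n_*,t_*)$. Run the $\sigma$-process from $(n,z,t)$ until $\pm\phi\ge1$, or $t'=t_*$, or $n'=0$. By Lemma \ref{kernel}, it stops at $(n_*,t_*)$ with probability at least $\kappa n^{-3/2}$. Lemma \ref{linear} now gives
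\[
U(n,z,t)\ge\kappa n^{5/2}-C(1+t)\ge n^2.
\]
So $\pm v>0$ if $\Phi\le n$. If $\Phi>n$, then $W_\mp=0$ by Lemma \ref{linear}(a).

For the last claim, apply Dynkin's formula to $W_\pm$, killing the walk at $\mp(L_n+1)$. There and beyond, $W_\pm$ vanishes at all levels up to $n$. The source decays exponentially, and $Q_k^\pm(d,u)\le C(1+d+u)^4(k+1)^{-3/2}$.
\end{proof}

Let $\ua_\pm$ and $\oa_\pm$ be the lower and upper limits of
\[
\frac{\pm n^{3/2}\,v(n,z,t)}{|y|\,w_\pm(n,t)}\qquad\text{as }n\to\infty,\quad\text{with }\ \tfrac12n^{1/20}\le\pm y\le2n^{1/20}\ \text{ and }\ z/t\in\B.
\]

\begin{proposition}\label{outer}
$0<\ua_\pm\le\oa_\pm<\infty$.
\end{proposition}

\begin{proof}
Call a source $f(k,y)\ge0$ \emph{small} if
\[
f(k,y)\le CL_k^4(k+1)^{-3/2}\mathbf 1\{|y|\le CL_k\}+Ce^{-\kappa(k+|y|)}.
\]
Start the walk at level $n$ and position $\pm(c+d)$, and kill it at $\pm c$, where $c\ge1$. Lemma \ref{kernel} gives two bounds on the expected integral of a small source.
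\begin{itemize}
\item For fixed $\theta>0$, levels above $\theta n$ contribute $O(L_n^6n^{-3/2})$, uniformly in $d$.
\item If $d$ is of order $n^{1/20}$, levels in $(N,n/2]$ contribute at most $\epsilon_Ndn^{-3/2}$, where $\epsilon_N=C\sum_{k>N}L_k^9k^{-3/2}\to0$. The constant depends only on those in the bound on $f$.
\end{itemize}
Values at the killing time can be treated as sources. On the left, killing occurs at unit rate within distance one. On the right, it is preceded by one unit of time within that distance at the same level.

Choose $\Gamma$ large and then $c$ large. Put $s_c=e^{-\gamma(c-1)}$ and $w=s_cw_\pm$, so that $w\ge w_\mp$ for $\pm y\ge c-1$. By \eqref{far}, every point of this region with $\pm v<\delta$ has $e^{\kappa_0t}\ge\Gamma$ and $n\le C(t+1)$. So Lemma \ref{linear} applies throughout the region. By Lemma \ref{log}, its sources are small, and so are the values of $W_\pm$ and $U^-$ at the killing time. For $U$, the constants do not depend on $c$ or $\Gamma$.

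Stop the process also on arrival at a fixed level $N$. Let $\overline W_N(y)$ be the supremum of $W_\pm$ over $z$ at that level, and $\underline U_N(y)$ the infimum of $U$. Both are $O(1/w_\pm)$, so they decay exponentially as $\pm y\to\infty$. Now
\[
s_c(U-C_1\Phi)\le\pm v/w_\pm\le W_\pm+2\Phi,
\]
and $\Phi$ is exponentially small on $\B$. Dynkin's formula and Lemma \ref{kernel} give
\begin{equation}\label{amp}
s_c\big(\mathcal I(\underline U_N)-\epsilon_N\big)\le\ua_\pm\le\oa_\pm\le\mathcal I(\overline W_N)+C_c\epsilon_N,
\end{equation}
where $C_c$ may depend on $c$, and
\[
\mathcal I(g)=\frac1{\sqrt{2\pi}}\int_0^\infty h_\pm(u)\,g\big(1\pm(c+u)\big)\,\mathrm du,\qquad h_+=h,\quad h_-(u)=2u.
\]
Hence $\oa_\pm<\infty$.

For the lower bound, take $N=0$ for sign $+$ and $N=\lfloor c\rfloor$ for sign $-$. At that level $\pm v\ge\delta$ throughout the region, so $\underline U_N\ge0$. Within distance $3$ of $\pm c$ we have $w\le Ce^{-\kappa c}$, so $\underline U_N=\Gamma$ there. Therefore $\ua_\pm\ge s_c(\kappa\Gamma-C)>0$.
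\end{proof}

\subsection{Near the $\beta$-Line}

Near the line we compare $v$ with traveling waves of the equation $g_n'=F(g_{n-1})-F(g_n)$. Let $\omega(y)=\max\{e^{(1-a)y},e^{(1-b)y}\}$.

\begin{lemma}\label{wave}
There are $J>0$ and continuously differentiable functions $\psi_s$, $|s|\le1$, such that $\psi=\psi_0$ satisfies
\[
\psi(y)=ye^{(1-a)y}\quad(y\ge0),\qquad\psi(y)=(2Jy+O(1))e^{(1-b)y}<0\quad(y<0).
\]
Wherever $|s|(1+|y|)\le\kappa$, we have $\psi_s(y)=\big(1+O(|s|(1+|y|))\big)\psi(y)$ and
\[
\psi_s'(y)-\rho^{-1}F(\psi_s(y+1))+F(\psi_s(y))=-s\,\omega(y).
\]
\end{lemma}

\begin{proof}See Appendix A.3.\end{proof}

Any two positive numbers $\alpha_+,\alpha_-$ determine a scale $\zeta>0$ and a shift $\xi$ by
\begin{equation}\label{match}
\alpha_+=\zeta e^{-(1-a)\xi},\qquad\alpha_-=2J\zeta e^{(b-1)\xi}.
\end{equation}

\begin{proposition}\label{inner}
If $\alpha_+>\oa_+$ and $0<\alpha_-<\ua_-$, then as $n\to\infty$,
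\[
n^{3/2}\rho^{-n}v(n,z,n+y)\le(\zeta+o(1))\,\psi(y-\xi)+o(1),
\]
uniformly for $|y|\le n^{1/20}$ and $z/n$ in compact subsets of the interior of $\B$. If $0<\alpha_+<\ua_+$ and $\alpha_->\oa_-$, the reverse inequality holds.
\end{proposition}

\begin{proof}
Call the target inventory $x^\circ=(n_0,z^\circ)$. Put $H=n_0^{1/20}$ and $s=-H^{-3}$. For $n_0-\lfloor H^8\rfloor\le n\le n_0$ and $-H\le y\le H+1$, define
\[
g_n(t)=\zeta n_0^{-3/2}\rho^n\psi_s(y-\xi+h_n),\qquad h_n=(n_0-n)H^{-6}.
\]
The arguments of $\psi_s$ are $O(H^2)$, so Lemma \ref{wave} applies and gives $|\psi_s'|\le CH^2\omega$. The change from $h_n$ to $h_{n-1}$ costs $O(H^{-4}\omega)$ in the wave equation, which is less than its margin $H^{-3}\omega$. Hence $g_n'\ge F(g_{n-1})-F(g_n)$.

Consider inventories $x\le x^\circ$ at these levels with $|x^\circ-x|_1\le2\sqrt{n_0}+m$. They have $z/t\in\B$, and all non-marginal decisions there are nominal. We have $v\le g_n$ at $y=-H$ and for $H\le y\le H+1$, by the choice of $\alpha_\pm$ and because $h_n\ge0$. We also have $v\le g_n$ at the lowest level, where $v\le Cw_+$ while $g_n\ge n_0^{-3/2}e^{\kappa H^2}w_+$. To handle the remaining boundary, let
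\[
E(x,t)=\rho^{n_0}\exp\big(C_2(t-n_0)+|x^\circ-x|_1-\sqrt{n_0}\big).
\]
Since $|v|+|g_n|\le\rho^{n_0}e^{O(H^8)}$ and $H^8=o(\sqrt{n_0})$, we have $v\le g_n+E$ when $|x^\circ-x|_1\ge2\sqrt{n_0}$.

Now induct on $|x|_1$, as in Lemma \ref{compare}. At a time with $|y|\le H$ and $v(x)>g_n+E(x)$, inequality \eqref{two} gives
\[
\partial_tv\le F(g_{n-1})-F(g_n)+CE\le\partial_t(g_n+E)
\]
if $C_2$ is large. So $v\le g_n+E$ throughout. At $x^\circ$ we have $h_n=0$ and $E\le\rho^{n_0}e^{-\sqrt{n_0}/2}$, which proves the first claim.

The reverse inequality follows in the same way from $s=H^{-3}$, the shifts $-h_n$, the function $g_n-E$, and the lower bound in \eqref{two}.
\end{proof}

Combine Propositions \ref{outer} and \ref{inner} with Lemma \ref{log}. Since $j$ and $\B$ were arbitrary, for every resource $i$, all large $t$, and $x/t\in\B$,
\begin{equation}\label{bounded}
v_i>0\ \text{ if }x_i\le\beta_it-C,\qquad v_i<0\ \text{ if }x_i\ge\beta_it+C.
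\end{equation}

\subsection{Forgetting the Other Inventories}

By \eqref{bounded}, each other inventory is drawn toward a strip of bounded width. Two copies of $z$ therefore meet long before the horizon ends.

\begin{lemma}\label{merge}
There is $\theta>0$ with the following property. Start two $1$-processes of the same sign from $(n,z,t)$ and $(n,z',t)$ in $\G$, with $|y|\le n^{2/3}$. They can be coupled to have the same level at all times so that, with probability at least $1-Ce^{-\kappa t}$, they meet while more than $\theta t$ time remains, and until then the ratio of level to remaining time stays in the $j$th side of $\B$.
\end{lemma}

\begin{proof}See Appendix A.4.\end{proof}

\begin{proposition}\label{equal}
$\ua_\pm=\oa_\pm$.
\end{proposition}

\begin{proof}
Keep $c$, $\Gamma$ and $U$ from Proposition \ref{outer}, and let $D=W_\pm(n,z,t)-s_cU(n,z',t)$. We claim that
\begin{equation}\label{osc}
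D\le CL_n^6n^{-3/2}\qquad\text{for all }z,z'\text{ and }c-1\le\pm y\le n^{2/3}.
\end{equation}
For large $n$ with $n/t$ in the $j$th side of $\B$, Lemma \ref{linear}(a) and \eqref{chernoff} give $W_\pm\le s_c\min\{\Gamma,\delta/w\}$. Consequently $D\le W_\mp(n,z',t)$ if $z=z'$, or if either state is outside $\G$. Lemma \ref{log} then gives \eqref{osc} in these cases. It also gives \eqref{osc} when $c-1\le\pm y\le c$.

Otherwise, couple the processes for $W_\pm$ and $U$ by Lemma \ref{merge}. Stop when they meet, when the walk is killed at $\pm c$, when the level leaves its range, or at time $\theta t$. The first two outcomes have $D=O(L_n^4n^{-3/2})$. The last two have exponentially small probability, and $D\le C$. The sources are small and occur at levels of order $n$, so they contribute $O(L_n^6n^{-3/2})$. This proves \eqref{osc}.

Use \eqref{osc} at level $N$ for $|y|\le\sqrt N L_N^2$. Beyond that distance $\underline U_N\ge0$, and Lemma \ref{linear}(a) bounds $\overline W_N$. We obtain
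\[
\mathcal I(\overline W_N-s_c\underline U_N)\le CL_N^{10}N^{-1/2}+o(1).
\]
Let $N\to\infty$ in \eqref{amp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\alpha_\pm$ be the common values in Proposition \ref{equal}. They do not change when $\B$ is enlarged, since the limit exists on the larger set. Define $\zeta,\xi$ by \eqref{match}. Proposition \ref{inner}, applied on a slightly larger set, gives
\begin{equation}\label{profile}
n^{3/2}\rho^{-n}v(n,z,n+y)\longrightarrow\zeta\,\psi(y-\xi),
\end{equation}
uniformly for bounded $y$ and $z/n$ in a neighborhood of $\B$.

The limit does not depend on $z$. Substituting it into both bounds in \eqref{two}, and into the exact term for the marginal type of $j$, shows that the derivatives in $y$ converge as well. The only zero of $\psi$ is at $0$, and $\psi'(0)=1$. Together with \eqref{bounded}, this shows that $v$ changes sign exactly once, at $y=\xi+o(1)$.

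In the original time units, this zero is $\tau_j(x)$, with $c_j=\xi/\beta_j$. If $z/n$ is outside the neighborhood, then $|y|$ is of order $n$ whenever $x/t\in\B$, and we set $\tau_j(x)=x_j/\beta_j+c_j$.
\end{proof}

\subsection{Discussion}

The proof explains why prices do not affect the slope as long as the nominal options stay the same. They enter only through the amplitudes $\alpha_\pm$, and \eqref{match} turns the ratio of the amplitudes into a fixed shift. Both sides carry the factor $n^{-3/2}$, so there is no logarithmic delay of the kind found for Fisher--KPP fronts. Equation \eqref{profile} also accounts for the numerical difficulty reported by Banerjee et al.\ (2024): the decision depends on the sign of a quantity of order $n^{-3/2}\rho^n$.

The intercept does depend on prices. In the two-class problem, keep $p_2$ fixed and multiply $p_1-p_2$ by $M>1$. The new function $\tilde v$ satisfies $\tilde v\ge v$, by the argument of Lemma \ref{compare}. Where $v\ge0$, both solve $g_n'=a(g_{n-1}-g_n)$, so induction on $n$ gives $\tilde v\ge Mv$ there. Thus $\alpha_+/\alpha_-$ grows by a factor of at least $M$, and the intercept in Corollary \ref{single} falls by at least $\lambda_2^{-1}\log M$.

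We have no closed form for the intercepts, and $T$ in Theorem \ref{main} depends on the whole instance. We do not claim that (A2) is necessary. Heavily coupled networks, and networks whose marginal types use several resources, remain open.

\section{Numerical Examples}

For one resource with $\lambda_1=\lambda_2=1$, Corollary \ref{single} gives step width $\log2\approx0.693$ and slope $1/\log2\approx1.443$. Banerjee et al.\ (2024) observed about $0.69$ and $1.44$ at each of three price ratios.

Now link any number of such resources, so that $\Lambda_i=\mu_i=1$, by baskets or flexible orders with $\eta_i=\eta$. The table evaluates the formulas of Section 1.2. Assumption (A2) holds in every row, for any topology.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
$\eta$ & $[\beta_i^0,\beta_i^1]$ & $I_i$\\\hline
0 & $[1.443,1.443]$ & $(1,2)$\\
0.05 & $[1.443,1.495]$ & $(1.188,1.851)$\\
0.10 & $[1.443,1.546]$ & $(1.318,1.790)$\\
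0.15 & $[1.443,1.598]$ & $(1.440,1.742)$\\\hline
\end{tabular}
\end{center}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arlotto, A., and I. Gurvich (2019). Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems} 9.

Banerjee, D., A. Erera, and A. Toriello (2024). On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443.

Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} 44.

Br\'emaud, P. (1976). Bang-bang controls of point processes. \emph{Adv. Appl. Probab.} 8.

Brunet, \'E., and B. Derrida (2015). An exactly solvable travelling wave equation in the Fisher--KPP class. arXiv:1506.06559.

Bumpensanti, P., and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science} 66.

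Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23.

Feng, Y., and B. Xiao (2001). A dynamic airline seat inventory control model and its optimal policy. \emph{Operations Research} 49.

Hairer, M., and J. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}.

Henkin, G., A. Shananin, and A. Tumanov (2005). Estimates for solutions of Burgers type equations and some applications. \emph{J. Math. Pures Appl.} 84.

Hodge, D. (2008). Ph.D. thesis. Cited as reported by Banerjee et al.\ (2024).

Jasin, S., and S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Math. Oper. Res.} 37.

Liang, Y. (1999). Solution to the continuous time dynamic yield management model. \emph{Transportation Science} 33.

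Morton, A. (2006). Structural properties of network revenue management models: An economic perspective. \emph{Naval Research Logistics} 53.

Nolen, J., J.-M. Roquejoffre, and L. Ryzhik (2017). Convergence to a single wave in the Fisher--KPP equation. \emph{Chinese Ann. Math. Ser. B} 38.

Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

Talluri, K., and G. van Ryzin (1998). An analysis of bid-price controls for network revenue management. \emph{Management Science} 44.

Vera, A., and S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science} 67.

Zhang, J. (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
\par}

\appendix
\section{Omitted Proofs and Technical Details}

\subsection{Proofs of Equation \eqref{crude} and Lemma \ref{penalty}}

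The last two facts in \eqref{crude} are invariant under rescaling, with $\beta_j$ in place of $1$. So take $\Lambda_j=1$ and write $\beta_j^0=R_j=s^2$. If $\eta_j\ge s-1$, then $r_j\ge1+s^2(s-1)$ and $\chi\ge2(s-1)^2$. The left end of $I_j$ is then at least $s+s^2(s-1)\ge s^2$, contrary to (A2). Hence
\[
1+\eta_j<s\le\sqrt{a\beta_j}\le\lm(a,\beta_j).
\]
Also $\eta_j<(s^2-1)/2\le\mu_j/4$. The logarithmic mean is at most the arithmetic mean, so $\lm(\beta_j,b)\le b-\mu_j/4<1+\mu_j$.

For Lemma \ref{penalty}, choose $\chi'>\chi$ so that the windows computed with $\chi'$ still contain the sides of $\B$. Write $\bar r_i=\Lambda_i+\mu_i$, and set $1/\theta_i=\sqrt{r_i/(2\chi')}+1/3$ and $\bar\theta_i=\sqrt{2\chi'/\bar r_i}$. Define
\[
\Phi=C_0\Big[e^{-t}+\sum_{i\ne j}\Big(e^{\chi't-\theta_i(z_i-r_it)}+e^{\chi't+\bar\theta_i(z_i-\bar r_it)}\Big)\Big].
\]
The two exponents vanish at the ends of the $\chi'$-window, so $\Phi\le Ce^{-\kappa t}$ on $\B$. Choose $\varepsilon$ and $\kappa_0$ small, then $T_0$ large, and then $C_0$ large. This gives the lower bound off $\G$ and, by \eqref{chernoff}, the bound on $|v_i|$.

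The inequalities $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$ for $0<\theta<3$, and $e^{-\theta}-1+\theta<\theta^2/2$ for $\theta>0$, give
\[
r_i(e^{\theta_i}-1-\theta_i)<\chi',\qquad\bar r_i(e^{-\bar\theta_i}-1+\bar\theta_i)<\chi'.
\]
Suppose $z_i/t$ lies below the $i$th side of $\B$. By Lemma \ref{coarse}, the marginal type of $i$ is rejected, so $z_i$ falls at rate at most $\Lambda_i+R\eta_i=r_i$. The first exponential $f$ for resource $i$ then satisfies $(\partial_t-\T)f\ge\kappa f$. Otherwise $f\le e^{-\kappa t}$. The second exponential is handled likewise, since above that side $z_i$ falls at rate at least $\bar r_i$. Finally, every term $f$ of $\Phi$ satisfies $|(\partial_t-\T)f|\le Cf$. Summing proves the lemma.\qed

\subsection{Proof of Lemma \ref{kernel}}

We use the Borel--Tanner formula (Tak\'acs 1967). From $d>0$, the walk first reaches $0$ after exactly $k$ jumps with probability
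\[
A_k(d)=d(d+k)^{k-1}e^{-d-k}/k!,
\]
and these probabilities sum to one. By the strong Markov property, the convolution of $A(d)$ and $A(d')$ is $A(d+d')$. The last event in the lemma has probability $eA_k(1)$ for sign $+$, and the same for sign $-$ by time reversal. Stirling's formula gives the stated bound.

Time reversal also gives $Q_k^+(d,u)=Q_k^-(u,d)$. It further shows that $A_k(u)$ is the occupation density at depth $u$ below the start, after $k$ jumps, before the walk rises above its start. So the first new maximum occurs at jump $k+1$ and has height $1-u$ with density $A_k(u)$, for $0<u<1$. Let $Z_l$ be a sum of $l$ independent uniform variables on $(0,1)$. Splitting a path at its $l$ successive maxima and convolving gives
\[
Q_k^-(u,d)=\sum_{l=0}^kA_{k-l}(d-u+l)\,\Prob(u-d<Z_l<u),
\]
where terms of probability zero are omitted.

Put $h(u)=\sum_{l\ge0}\Prob(Z_l<u)$. Wald's identity gives $2u\le h(u)\le2u+2$. Summing the display over $k$ gives the expected number of renewals in $(u-d,u)$, which is at most $h(\min\{d,u\})$.

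For $k\ge1$ and $r\ge0$, we have $1-(r+r^2)/k\le(1+r/k)^{k-1}e^{-r}\le1$. With Stirling's formula, this gives
\[
\Big|A_{k-l}(r)-\frac r{\sqrt{2\pi}\,k^{3/2}}\Big|\le\frac{C(1+r+l)^3}{k^{5/2}}
\]
for $l\le k/2$. For larger $l$ the bound is trivial, taking $A_{k-l}=0$ if $l>k$. Since $\Prob(Z_l<u)\le\min\{1,e^{u-\kappa l}\}$, the errors sum to $O((1+d+u)^4k^{-5/2})$.

It remains to identify the main term. We have $\sum_l(l-u)\Prob(Z_l<u)=0$ for every $u$. Indeed, with $\varphi=(1-e^{-s})/s$, the Laplace transform of this continuous function is
\[
\frac{\varphi}{s(1-\varphi)^2}+\frac{\mathrm d}{\mathrm ds}\frac1{s(1-\varphi)}=0.
\]
Using the identity at $u$ and at $u-d$ gives $\sum_l(d-u+l)\Prob(u-d<Z_l<u)=d\,h(u)$.\qed

\subsection{Proof of Lemma \ref{wave}}

For $y\ge0$, set $\psi_s(y)=(y+sy^2)e^{(1-a)y}$. For $y<0$, set $\psi_s(y)=Y(y)e^{(1-b)y}$. Here $Y(y)=(a/b)e^{\gamma y}(y+sy^2)$ on $[0,1]$, and $Y$ is continued to the left by
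\[
Y'(y)=Y(y+1)-Y(y)-s.
\]
Both one-sided derivatives of $\psi_s$ at $0$ equal one. Substitution gives the stated equation, provided that $\psi_s$ has the sign of its argument at $y$ and $y+1$.

Write $Y=Y_0+sY_1$ and $J=\int_0^1Y_0>0$. Integrating gives, for $y\le0$,
\[
Y(y)=\int_y^{y+1}Y-\int_0^1Y-sy.
\]
On $[-1,0]$, the differential equation gives $Y_0(y)\le-\kappa|y|$. The integrated equation then keeps $Y_0\le-J$ for $y\le-1$.

The function $Y_0(y)-2Jy$ equals its average over $[y,y+1]$. Apply optional stopping to $y+Z_l$ when it enters $[0,1]$, which takes at most $2|y|+2$ steps on average. This shows that $Y_0(y)-2Jy$ is bounded and, in the same way, that $|Y_1(y)|\le C(1+y^2)$. As $Y_1$ is locally Lipschitz and vanishes at $0$, we obtain $|Y_1|\le C(1+|y|)|Y_0|$. The relative estimate follows, and with it the required signs.\qed

\subsection{Proof of Lemma \ref{merge}}

Use common clocks for the moves that use $j$, and independent clocks for all other moves. For any fixed $\varepsilon'>0$, with probability at least $1-Ce^{-\kappa t}$, the number of jumps of every coordinate stays within $\varepsilon't$ of its compensator throughout the horizon. On this event the level stays within $2\varepsilon't$ of the remaining time $t'$, for large $t$.

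By Lemma \ref{coarse}, $z_i$ falls at rate at most $r_i$ below $\beta_i^0t'-C$, and at rate at least $\bar r_i=\Lambda_i+\mu_i$ above $\beta_i^1t'+C$. Considering the most recent entry into either region, or the start, gives on the same event
\[
\min\{\beta_i^0t',\,r_it'+\varepsilon t\}-3\varepsilon't\le z_i(t')\le\max\{\beta_i^1t',\,\bar r_it'-\varepsilon t\}+3\varepsilon't.
\]
For some $\theta_1\in(0,1)$ independent of $\varepsilon'$, the first entries are the active ones when $t'\le\theta_1t$. Put $\theta=\theta_1^2/2$. For small $\varepsilon'$, both copies then lie in the interior of $\B$, after division by $t'$, for $\theta t\le t'\le\theta_1t$.

In that period \eqref{bounded} applies. Repeat the argument from time $\theta_1t$, with $\beta_i$ in place of $\beta_i^0$ and $\beta_i^1$. It gives $|z_i-\beta_it'|\le3\varepsilon't$ at $t'=\theta_1^2t$.

Restart at that time, and kill the pair if either copy leaves $\B$. Let $\Psi$ be the sum of $\cosh(\theta_2(z_i-\beta_it'))$ over $i\ne j$ and both copies. Since $r_i<\beta_i<\bar r_i$, its drift is at most $-\kappa\Psi+C$ for a small $\theta_2\in(0,1)$. When $\Psi$ is below any fixed bound, the copies meet within unit time with probability bounded away from zero. It suffices that the independent dedicated arrivals, of rates $\Lambda_i>0$, make up the differences while nothing else arrives.

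As in Hairer and Mattingly (2011), consider $1+\theta_3\Psi$ for small $\theta_3>0$, and set it to zero upon meeting or killing. Its expectation contracts by a fixed factor in each unit of time: by the drift when $\Psi$ is large, and by the chance of meeting otherwise. So the pair survives unmerged to time $\theta t$ with probability at most $Ce^{3\varepsilon't-\kappa\theta t}$, with $\kappa$ independent of $\varepsilon'$. Taking $\varepsilon'$ small completes the proof.\qed

\end{document}
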